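# Expectation Propagation for Linear Classification: The Exact Worst-Case Error

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case test error of the Bayes point machine when it is trained by Expectation Propagation (EP). For $n$ separable examples in $d\ge4$ dimensions, the expected error under the worst distribution has order

$$\frac dn\cdot\frac{\log\log (n/d)}{\log\log\log (n/d)}$$

when $n/d$ is large. So EP comes very close to the best possible rate $d/n$, with no assumption that the posterior is nearly Gaussian, but it does not reach that rate. The upper bound comes from a count of leave-one-out errors that holds for every data set and depends on the squared length of the EP mean instead of the dimension. It also covers kernels and probit Gaussian process classification of noisy data. The lower bound comes from an explicit construction in four dimensions.

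## 1 INTRODUCTION

An approximate posterior is usually wanted for its predictions. Expectation Propagation (Minka, 2001) has become a standard way to train Bayesian classifiers because its predictions are good in experiments (Kuss & Rasmussen, 2005). One of its first applications was the Bayes point machine (Herbrich et al., 2001), where it beat the Support Vector Machine on three of four data sets. This paper asks what EP can guarantee on that problem, and answers within a constant factor. Define

$$\lambda(x)=\frac{L}{\ln L},\qquad L=e+\ln\ln(ex),\qquad x\ge1. \tag{1}$$

For all $n\ge d\ge4$, the worst-case expected error of the EP classifier is $\Theta\big((d/n)\,\lambda(n/d)\big)$.

Existing analyses of EP compare its moments with those of the exact posterior. Dehaene & Barthelmé (2015, 2018) do this for smooth terms in the large-data limit, where the posterior becomes Gaussian. Their 2015 paper names bounds on prediction error as an open direction. The terms of the Bayes point machine are step functions, so these analyses do not apply.

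Learning theory offers general bounds instead. Any linear classifier that fits separable data has error $O((d/n)\log(en/d))$ (Blumer et al., 1989), and some really do lose a logarithmic factor (Hanneke, 2016). No method can beat order $d/n$ (Haussler et al., 1994), and the Support Vector Machine attains it (Vapnik & Chervonenkis, 1974; Bousquet et al., 2020). PAC-Bayesian bounds apply to EP (Seeger, 2002), but they charge for the KL-divergence to the prior, including the log-determinant of the covariance. Opper & Winther (2000) estimate the leave-one-out error by removing one approximate term while holding the others fixed. This estimate is not a bound, because retraining changes all of the terms.

Section 3 bounds the true leave-one-out error. If $m$ is the EP mean and $\kappa=|m|^2$, then at most $C\kappa\lambda(n/\kappa)$ examples are misclassified when left out. The number $\kappa$ is computed by EP and is always below $d$.

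Section 4 shows that the factor $\lambda$ cannot be reduced. EP is therefore not an optimal learner, and in the worst case the Support Vector Machine is better by an unbounded factor. The factor grows very slowly: $\lambda(x)<4$ for $x\le10^{100}$.

## 2 THE BAYES POINT MACHINE

This section sets up the model and records the facts about its EP fixed point that are needed later. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

An example $(x_i,y_i)$ with $y_i=\pm1$ enters only through $a_i=y_ix_i\in\mathbb R^d\setminus\{0\}$. A classifier $w$ errs on $a$ if $a\cdot w\le0$, and $\mathrm{err}(w)$ is the probability of this for a fresh example. A data set or distribution is *separable* if some $w$ makes no errors on it. The prior is $\mathcal N(0,I)$ and the likelihood terms are $t_i(w)=1[a_i\cdot w>0]$. This is the zero-slack model of Minka's experiments. Slack is added in section 3.3.

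EP replaces each $t_i$ by a Gaussian function of $a_i\cdot w$. This gives an approximate posterior $q=\mathcal N(m,V)$, and the classifier is $m$. Removing the $i$th approximate term from $q$ leaves a Gaussian called the *cavity*. At a fixed point, the cavity times $t_i$ has the same mean and covariance as $q$, for every $i$.

### 2.1 FIXED POINTS

Write

$$\mu_i=a_i\cdot m,\qquad \sigma_i^2=a_i^TVa_i,\qquad z_i=\mu_i/\sigma_i .$$

Suppose a cavity gives $s=a\cdot w$ mean $\zeta\sqrt v$ and variance $v$. Let $h=\phi(\zeta)/\Phi(\zeta)$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. Truncating at zero gives

$$\mu=\sqrt v\,(\zeta+h),\qquad \sigma^2=v(1-B),\qquad B=h(\zeta+h).$$

Both $B$ and $z=\mu/\sigma$ depend only on $\zeta$.

**Lemma 1.** *We have $B=b(z)$ for a smooth function $b$ that decreases from $1$ to $0$ on $(1,\infty)$ and satisfies*

$$-b'(z)\ge c\,z\,b(z). \tag{2}$$

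*As $z\to\infty$, $b(z)\sim z\phi(z)$ and $-b'(z)\sim z\,b(z)$.*

*Proof.* Truncated Gaussians form an exponential family with statistics $(s,s^2)$. The map from parameters to mean and variance is therefore one-to-one with nonsingular Jacobian. Factoring out the scale shows that $z$ is a one-to-one function of $\zeta$ with nonzero derivative. Also $B=-h'$, and $h''>0$ (Sampford, 1953), so $dB/d\zeta<0$.

As $\zeta\to\infty$, both $z-\zeta$ and $dz/d\zeta-1$ vanish exponentially fast, $B\sim\zeta\phi(\zeta)$, and $d\ln B/d\zeta\sim-\zeta$. This gives the asymptotics.

For $\zeta\to-\infty$, rescale the truncated density to $\exp(-s-ts^2/2)$ with $t=\zeta^{-2}$. Its moments are smooth up to $t=0$, where $z=1$. Since $1-B=t\sigma^2$, we have $dB/dt=-1$ at $t=0$, while $dz/dt$ is bounded. So (2) holds at both ends of the range, and by compactness in between. ∎

The approximate term $\exp(\tau's-\tau s^2/2)$ that produces these moments has $\tau=B/\sigma^2$ and $\tau'-\tau\mu=B/\mu$. So the fixed points are exactly the solutions of

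$$m=\sum_i\frac{B_i}{\mu_i}a_i,\qquad V^{-1}=I+\sum_i\frac{B_i}{\sigma_i^2}a_ia_i^T,\qquad B_i=b(z_i),\quad z_i>1. \tag{3}$$

Call $B_i$ the *weight* of example $i$. Multiplying the first equation by $m$, and the second by $V$ and taking the trace, gives

$$\kappa=|m|^2=\sum_iB_i=d-\operatorname{tr}V. \tag{4}$$

In particular $\kappa<\min(d,n)$.

### 2.2 THE ENERGY

Extend $b$ by $b=1$ on $(0,1]$ and put $G(x)=\int_x^\infty b(e^t)\,dt$. This function is positive, decreasing and convex. On the set where all $\mu_i>0$, define

$$\mathcal E(m,V)=\tfrac12|m|^2+\tfrac12\operatorname{tr}V-\tfrac12\ln\det V+\sum_iG(\ln z_i). \tag{5}$$

Its stationary conditions are the equations in (3). The second of them forces $B_i<1$, and so $z_i>1$. For separable data the domain is nonempty and the sublevel sets are compact, so a fixed point exists.

Any two points of the domain are joined by a path

$$m_t=m+tV^{1/2}\delta,\qquad V_t=V^{1/2}e^{2tS}V^{1/2},\qquad 0\le t\le1, \tag{6}$$

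with $S$ symmetric. Such paths are standard in covariance estimation (Wiesel, 2012). Along the path $\ln\mu_i$ is concave and $\ln\sigma_i$ is convex, so $\ln z_i$ is concave and $G(\ln z_i)$ is convex. The log-determinant is linear, and $|m_t|^2+\operatorname{tr}V_t$ is strictly convex.

Hence the fixed point is unique and minimizes $\mathcal E$. All results below concern this fixed point, however it is computed.

## 3 THE LEAVE-ONE-OUT ERROR

This section bounds the number of leave-one-out errors and derives the upper bound on test error. Let $m^{(i)}$ be the EP mean after retraining without example $i$. Call $i$ *critical* if $a_i\cdot m^{(i)}\le0$.

**Theorem 1.** *Every separable set of $n$ examples, in any dimension, has at most $C\kappa\lambda(n/\kappa)$ critical examples.*

The proof sorts the critical examples by weight. Each range of weights $[\beta,\beta\ln(1/\beta)]$ turns out to hold $O(\kappa)$ of them, and only $O(\lambda)$ ranges matter.

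### 3.1 REMOVING ONE EXAMPLE

Let $(m,V)$ be the fixed point for all of the data. The vectors $u_j=V^{1/2}a_j/\sigma_j$ have unit length, and (3) becomes

$$V+\sum_jB_ju_ju_j^T=I. \tag{7}$$

Moving to the end of the path (6) multiplies $\mu_j$ by $r_j=1+u_j\cdot\delta/z_j$ and $\sigma_j$ by $\rho_j=|e^Su_j|$. The change in $\ln z_j$ and its linearization are

$$x_j=\ln r_j-\ln\rho_j,\qquad \hat x_j=u_j\cdot\delta/z_j-u_j^TSu_j .$$

Write $H(x)=\min(x^2,|x|)$.

**Lemma 2.** *If $i$ is critical and $B_i$ is below a small absolute constant, there is a pair $(\delta,S)$ with $\hat x_i\le-\frac12$ and*

$$\|S\|_F^2+\delta^TV\delta+\sum_jB_jH(u_j\cdot\delta/z_j)+\sum_{j:\,z_j\ge e}B_j\min(z_j^2\hat x_j^2,|\hat x_j|)\le CB_i. \tag{8}$$

*Proof.* Let $\mathcal E_{\setminus i}$ be the energy without example $i$. Follow the path (6) from $(m,V)$ toward its minimizer. By convexity, $\mathcal E_{\setminus i}$ does not increase along the way. By concavity of $\ln z_j$, every $z_j$ with $j\ne i$ stays above 1.

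Since $i$ is critical, $r_i\le0$ at the far end. Stop as soon as $r_i=0$ or $\|tS\|_{\rm op}=\frac12$, and rename the displacement reached as $(\delta,S)$. There $|\hat x_i|\le\frac32$.

By (3) and (7), $m\cdot V^{1/2}\delta+\operatorname{tr}(VS)-\operatorname{tr}S=\sum_jB_j\hat x_j$. So the change in $\mathcal E_{\setminus i}$ equals $\Delta+B_i\hat x_i$, where

$$\Delta=\tfrac12\delta^TV\delta+\tfrac12\operatorname{tr}V(e^{2S}-I-2S)+\sum_{j\ne i}T_j,$$

$$T_j=G(\ln z_j+x_j)-G(\ln z_j)+B_j\hat x_j .$$

The change is not positive, so $\Delta\le\frac32B_i$. It remains to bound each $T_j$ from below.

Put $R_j(x)=G(\ln z_j+x)-G(\ln z_j)+B_jx$. By (2), $\ln b(e^t)$ has derivative at most $-ce^{2t}$ for $t>0$. Hence

$$|R_j'(x)|=|b(z_je^x)-B_j|\ge cB_j\min(z_j^2|x|,1),$$

provided that $z_je^x\ge1$ or $z_j\ge e$. Under the same proviso, integration gives

$$R_j(x)\ge cB_j\min(z_j^2x^2,|x|). \tag{9}$$

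Let $s_j=u_j^TSu_j$, $\omega_j=\ln\rho_j-s_j$ and $\psi(r)=r-1-\ln r$. Then

$$T_j=R_j(x_j)+B_j\psi(r_j)+B_j\omega_j. \tag{10}$$

In the eigenbasis of $S$, $\omega_j=\frac12\ln E\,e^{2(Y-EY)}$ for a random variable $Y\in[-\frac12,\frac12]$ with mean $s_j$ and variance $|Su_j|^2-s_j^2$. Therefore $\omega_j\ge c(|Su_j|^2-s_j^2)\ge0$.

We also have $\psi(r)\ge cH(\ln r)$ and $\psi(r)\ge cH(r-1)$. Since $s_j=\ln r_j-x_j-\omega_j$ and $|s_j|\le\frac12$,

$$s_j^2=H(s_j)\le9\big(H(\ln r_j)+H(x_j)+H(\omega_j)\big).$$

With (9) and (10), this gives

$$B_j|Su_j|^2+B_jH(r_j-1)\le CT_j\qquad(j\ne i).$$

Now $e^{2S}-I-2S\succeq S^2$, so by (7),

$$\|S\|_F^2=\operatorname{tr}(VS^2)+\sum_jB_j|Su_j|^2\le C\Delta+B_i\le CB_i .$$

If $B_i$ is small, this makes $\|S\|_{\rm op}<\frac12$. The path must then have stopped at $r_i=0$, so $\hat x_i\le-\frac12$.

Finally, $x_j\le\hat x_j$ and $G$ is decreasing, so $T_j\ge R_j(\hat x_j)$. By (9) this bounds the last sum in (8) over $j\ne i$. The terms with $j=i$ in both sums are at most $\frac32B_i$. ∎

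### 3.2 COUNTING THE ERRORS

The pairs from Lemma 2 define a matrix with large trace and small Frobenius norm, which is close to a matrix of low rank. Comparing these three quantities is a standard way to bound the size of a matrix (see Alon, 2009).

**Lemma 3.** *Let $\beta$ be below a small absolute constant, and put $\Lambda=\ln(1/\beta)$. The set $J$ of critical examples with $\beta\le B_i\le\beta\Lambda$ satisfies*

$$|J|\le C\min\big(\kappa,\ n\,b(\beta^{-1/4})\big).$$

*Proof.* For $i\in J$, let $(\delta_i,S_i)$ come from Lemma 2, and let $\hat x_{ij}$ be the corresponding value of $\hat x_j$. Define

$$N_{ij}=-\hat x_{ij}B_j/B_i\qquad(i,j\in J).$$

Then $\operatorname{tr}N\ge|J|/2$. By Lemma 1, every $j\in J$ has $z_j^2\ge\Lambda$, and so $B_j/B_i\le z_j^2$.

Consider row $i$. By (8), the entries with $|\hat x_{ij}|\ge z_j^{-2}$ have absolute sum at most $C$. The other entries satisfy

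$$\sum_jN_{ij}^2\le\sum_jz_j^2\hat x_{ij}^2B_j/B_i\le C.$$

Hence $\|N\|_F^2\le C|J|$.

Put $z_*=\beta^{-1/4}$ and $W=\sum_{z_j>z_*}B_ju_ju_j^T$. Let $U$ be spanned by the eigenvectors of $W$ with eigenvalue at least $\frac12$. Then

$$\dim U\le2\operatorname{tr}W\le2\min(\kappa,\,n\,b(z_*)).$$

With $t_j=u_j\cdot\delta_i/z_j$, equation (7) gives

$$(I-W)\delta_i=V\delta_i+\sum_{z_j\le z_*}B_jz_jt_ju_j .$$

We bound the right side in three parts, using (8).

- Since $V\preceq I$, we have $|V\delta_i|^2\le\delta_i^TV\delta_i\le CB_i$.
- Since $\sum_jB_ju_ju_j^T\preceq I$, the terms with $|t_j|\le1$ add up to a vector of squared length at most $\sum B_jz_j^2t_j^2\le Cz_*^2B_i$.
- The terms with $|t_j|>1$ have total length at most $Cz_*B_i$.

So the component of $\delta_i$ orthogonal to $U$ satisfies $|\delta_i^\perp|\le Cz_*\sqrt{B_i}$.

Split $N=N'+N''$, where $N'$ comes from the components of the $\delta_i$ in $U$. Then $\operatorname{rank}N'\le\dim U$, and

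$$N''_{ij}=\big\langle\,B_i^{-1}(\delta_i^\perp,S_i),\ B_j(-u_j/z_j,\,u_ju_j^T)\,\big\rangle .$$

The first vector has length at most $Cz_*/\sqrt\beta$ and the second at most $2\beta\Lambda$. The nuclear norm of $N''$ is therefore at most $C|J|\Lambda\beta^{1/4}$, which is below $|J|/4$ for small $\beta$.

If $P$ is the orthogonal projection onto the range of $N'$, then

$$\frac{|J|}2\le\operatorname{tr}(PN)+\operatorname{tr}\big((I-P)N''\big)\le\sqrt{C|J|\dim U}+\frac{|J|}4 .$$

Thus $|J|\le C\dim U$. ∎

*Proof of Theorem 1.* Fix a small constant $\beta_0$. By (4), at most $\kappa/\beta_0$ examples have weight above $\beta_0$.

Cover the smaller weights by ranges $[\beta_{t+1},\beta_t]$, where $\beta_{t+1}\ln(1/\beta_{t+1})=\beta_t$. The numbers $\Lambda_t=\ln(1/\beta_t)$ satisfy $\Lambda_{t+1}\ge\Lambda_t+\ln\Lambda_t$.

Put $X=2\ln(8\ln(en/\kappa))$. There are $O(X/\ln X)=O(\lambda(n/\kappa))$ indices with $\Lambda_t\le X$. By Lemma 3, each of their ranges holds at most $C\kappa$ critical examples. For the remaining indices, Lemma 1 gives

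$$n\,b(\beta_t^{-1/4})\le n\exp(-\tfrac14e^{\Lambda_t/2})\le\kappa\exp(-\tfrac18e^{\Lambda_t/2}).$$

These terms sum to $O(\kappa)$. ∎

### 3.3 RESULTS

Draw $n+1$ independent examples from a separable distribution. By symmetry, the expected test error after training on $n$ of them is the expected fraction that are critical. With $\kappa$ computed on all $n+1$ examples, Theorem 1 gives

$$E\,\mathrm{err}(m)\le\frac{C}{n+1}\,E\Big[\kappa\,\lambda\Big(\frac{n+1}{\kappa}\Big)\Big]. \tag{11}$$

The function $\lambda(x)/x$ is decreasing and $\kappa<d$. So for $n\ge d$,

$$E\,\mathrm{err}(m)\le C\,\frac dn\,\lambda\Big(\frac nd\Big). \tag{12}$$

The bound (11) does not involve the dimension, and EP acts only on the span of the data. It therefore holds for any kernel.

It also holds with slack $\epsilon>0$, where $t_i(w)=\Phi(a_i\cdot w/\epsilon)$. Give each example a coordinate of its own, replacing $a_i$ by $(a_i,\epsilon e_i)$. The new data are always separable. Under the $i$th cavity the $i$th new coordinate is an independent standard normal, and integrating it out turns the step into $\Phi(a_i\cdot w/\epsilon)$. So the EP fixed point with slack is the marginal on $w$ of the new zero-slack fixed point.

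A left-out example has mean zero in its own coordinate, so the critical examples of the two problems are the same. Thus Theorem 1 and (11) hold for probit Gaussian process classification on *arbitrary* data and distributions, with

$$\kappa=\alpha^T(K+\epsilon^2I)\alpha .$$

Here $K_{ij}=a_i\cdot a_j$, and $\alpha_i$ are the coefficients in (3), so that $m=\sum_i\alpha_ia_i$.

## 4 THE WORST CASE

This section shows that (12) cannot be improved.

**Theorem 2.** *For all $n\ge d\ge4$ there is a separable distribution on which*

$$E\,\mathrm{err}(m)\ge c\,\frac dn\,\lambda\Big(\frac nd\Big).$$

When $n/d$ is bounded, this follows from the lower bound $cd/n$ for all learning methods (Haussler et al., 1994). So let $n/d$ be large, and let $k$ be the largest integer with $k^{300k}\le\ln(n/d)$. Then $k\asymp\lambda(n/d)$. In this section $o(\cdot)$ refers to $k\to\infty$.

The construction uses a peculiarity of EP. Repeating an example leaves the exact posterior unchanged, but it shrinks the EP variance. We use repetition to make the variance tiny in three coordinates, while a fourth keeps variance near 1. An example that involves the fourth coordinate then acts on the mean as a soft wall.

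A hard wall would use up one direction of movement, but a soft wall leaves room to move at a finer scale. This lets us nest $k$ learning problems inside one plane, each contributing error of order $1/n$.

### 4.1 A TREE OF WALLS

Put $A=k^5$ and $\eta=A^{-5k}$. For levels $\ell=1,\dots,k$, define a width, a slope, a height and a softness:

$$X_\ell=\eta A^{-3\ell},\qquad\theta_\ell=A^{-\ell},\qquad Y_\ell=\theta_\ell X_\ell,\qquad\gamma_\ell=Y_\ell/k^4 .$$

Let $\nu(f)=(-f,1)$ be the upward normal to a line of slope $f$, and let $g(z)=b(z)/z$. Build a tree of depth $k$ in which every node $v$ has a point $p_v\in\mathbb R^2$ and a slope $f_v$:

1. The root has $p=(0,\eta)$ and $f=0$.

2. A node $v$ at level $\ell-1$ has children $v'$ numbered $j=0,\dots,k^2-1$. With $t=1-j/k^2$,
$$p_{v'}=p_v+\big(tX_\ell,\ f_vtX_\ell+(1+t)^2Y_\ell\big),\qquad f_{v'}=f_v+2(1+t)\theta_\ell .$$

3. Each such child has a *wall*, with normal $\nu_{v'}=\nu(f_v-\theta_\ell)$ and softness $\gamma_{v'}=\gamma_\ell$. It is the affine function
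$$s_{v'}(p)=\nu_{v'}\cdot(p-p_{v'})+\gamma_{v'}Z_{v'},$$
with an offset $Z_{v'}$ chosen below.

4. Every node has a *floor*, $\bar s_v(p)=\nu(f_v)\cdot(p-p_v)$.

Siblings lie on a parabola, and their floors are its tangents. For a leaf $u$, the *path* consists of $u$ and its ancestors other than the root. The *earlier* nodes are the siblings of path nodes that have a smaller number $j$.

**Lemma 4.** *The offsets can be chosen in $[\sqrt k,\,k/2]$ so that every leaf $u$ has the following properties.*

*(a) If $v$ is on the path, then $s_v(p_u)/\gamma_v=Z_v+O(k^{-11})$.*

*(b) If $v$ is earlier, then $s_v(p_u)\le-\gamma_v$.*

*(c) Every other wall has $s_v(p_u)\ge2k\gamma_v$. Every leaf $v$ has $\bar s_v(p_u)\ge0$.*

*(d) With $\alpha_v^*=g(s_v(p_u)/\gamma_v)/\gamma_v$, there is $F_u>0$ such that*

$$2p_u=\sum_{v\in\rm path}\alpha_v^*\nu_v+F_u\,\nu(f_u),\qquad F_u+\sum_{v\in\rm path}\alpha_v^*=O(\eta). \tag{13}$$

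*Proof.* Let $v$ be at level $\ell$. Summing geometric series shows that each descendant of $v$ has three properties:

- its point is within $O(X_{\ell+1})$ of $p_v$ horizontally;
- its point is within $O(Y_{\ell+1})$ of the floor of $v$ vertically;
- its floor and wall have slopes $f_v+O(\theta_{\ell+1})$.

So in passing from $p_v$ to the point of a descendant, any wall or floor belonging to $v$ or to a sibling of $v$ changes by

$$O(Y_{\ell+1}+\theta_\ell X_{\ell+1})=O(Y_\ell A^{-3})=O(\gamma_\ell k^{-11}). \tag{14}$$

This proves (a), with $u$ replaced by any descendant of $v$.

Now let $v$ be on the path at level $\ell$, and let $v'$ be a sibling. If their parameters are $t$ and $t'$, direct calculation gives

$$\nu_{v'}\cdot(p_v-p_{v'})=Y_\ell(t-t')(3+t+t'),\qquad \bar s_{v'}(p_v)=Y_\ell(t-t')^2\ge\gamma_\ell .$$

The first quantity has absolute value at least $3k^2\gamma_\ell$, and it is negative exactly when $v'$ is earlier. With (14), this proves (b), and it proves (c) for siblings.

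A wall or floor of a descendant of $v'$ has value at $p_u$ at least

$$\bar s_{v'}(p_u)-O(Y_{\ell+1}+\theta_{\ell+1}X_\ell)\ge\gamma_\ell-O(Y_\ell/A)\ge\gamma_\ell/2\ge2k\gamma_{\ell+1}.$$

This completes (c).

For (d), choose the offsets from the root down. Define

$$\Gamma_v(p)=2p-\sum_{v''}\gamma_{v''}^{-1}\,g\big(s_{v''}(p)/\gamma_{v''}\big)\,\nu_{v''},$$

where the sum runs over $v$ and its ancestors other than the root. We maintain the identity

$$\Gamma_v(p_v)=F_v\,\nu(f_v).$$

It holds at the root with $F=2\eta$. We also maintain two bounds. From a parent to a child, $F$ is multiplied by a number in $[\frac16,\frac12]$. The *force* $M_v=g(Z_v)/\gamma_v$ lies between half the parent's $F$ and the parent's $F$.

Let $v'$ be a child of $v$, at level $\ell$. Consider a wall in the sum defining $\Gamma_v$, at level $\ell-r$ with $r\ge1$. Its normal is $\nu(f_v)+O(\theta_{\ell-r})(1,0)$. From $p_v$ to $p_{v'}$, its argument $s/\gamma$ changes by

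$$O(\theta_{\ell-r}X_\ell/\gamma_{\ell-r})=O(k^4A^{-3r}).$$

By (a) and Lemma 1, $|(\ln g)'|\le2k$ on the interval concerned. The wall's coefficient in $\Gamma_v$ is $O(6^rF_v)$, so it changes by $O(6^rA^{1-3r}F_v)$. Also, $2p$ changes by $O(X_\ell)=O(\theta_\ell F_v/A)$. Using $\theta_{\ell-r}=A^r\theta_\ell$ and summing over $r$,

$$\Gamma_v(p_{v'})=F_v\big(1+O(1/A)\big)\,\nu(f_v)+O(\theta_\ell F_v/A)\,(1,0).$$

The two new normals are

$$\nu_{v'}=\nu(f_v)+\theta_\ell(1,0),\qquad \nu(f_{v'})=\nu(f_v)-2(1+t)\theta_\ell(1,0).$$

Therefore $\Gamma_v(p_{v'})=M\nu_{v'}+F_{v'}\nu(f_{v'})$, with

$$\frac{F_{v'}}{F_v}=\frac1{3+2t}+O(1/A),\qquad\frac M{F_v}=\frac{2+2t}{3+2t}+O(1/A).$$

Choose $Z_{v'}$ so that $g(Z_{v'})=M\gamma_\ell$. This restores the identity and both bounds at $v'$. Since $\eta^4\le M\gamma_\ell\le\eta^2$, Lemma 1 gives $Z_{v'}^2=\Theta(k\ln k)$, which is in the stated range.

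At a leaf, the identity is the first part of (13). The second part holds because $\alpha_v^*\le2M_v$ by (a), and $F$ decreases geometrically. ∎

### 4.2 THE EXAMPLES

In $\mathbb R^4$, let $\mathbf o=(1,1,1,0)$. Let $\mathbf o_1,\mathbf o_2$ be orthonormal vectors orthogonal to $\mathbf o$ and $e_4$. Represent an affine function $\nu(f)\cdot p-c_0$ on the plane by the vector $-f\mathbf o_1+\mathbf o_2-c_0\mathbf o/3$. There are three kinds of example:

1. The *heavy* examples $e_1,e_2,e_3$.
2. For each leaf, the vector representing its floor.
3. For each wall $v$, the vector representing $s_v$, plus $\gamma_ve_4$.

Call the last two kinds *light*. They all have $f=o(1)$ and $c_0=\eta(1+o(1))$. The vector $w^\circ=\mathbf o+\frac12\mathbf o_2$ has inner product at least $\frac14$ with every example, so the examples are separable.

Call a training set *good for the leaf $u$* if:

- each wall on the path of $u$ occurs exactly once, and no earlier wall occurs;
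- the floor of $u$ occurs;
- there are at most $A^k$ light examples, counting repetitions;
- each heavy example occurs at least $\exp(\eta^{-12})$ times.

**Lemma 5.** *If the training set is good for $u$, the EP mean misclassifies every earlier wall.*

*Proof.* Let $\bar B_i$ be the total weight of the copies of $e_i$, for $i\le3$. For the light examples in the training set put $\alpha_j=B_j/\mu_j$, and let $\alpha_L$ and $B_L$ be the sums of their $\alpha_j$ and $B_j$. Note that $b(k)\le e^{-k^2/3}$, so $A^kb(k)=o(\eta^4)$.

*Step 1: the variances.* Equation (3) gives $\bar B_i\le1$. So each copy of $e_i$ has weight at most $\exp(-\eta^{-12})$, and by Lemma 1 its $z$ is at least $\eta^{-6}$. Since $|m|\le2$, we get $V_{ii}=O(\eta^{12})$ for $i\le3$. It follows that

$$\sigma_j=O(\eta^6)\ \text{ for floors},\qquad\sigma_j=\gamma_j\sqrt{V_{44}}+O(\eta^6)\ \text{ for walls}. \tag{15}$$

By (4), $\operatorname{tr}V+\sum_i\bar B_i+B_L=4$. Since $V_{44}\le1$ and $\bar B_i\le1$, this gives

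$$0\le1-V_{44}\le B_L+O(\eta^{12}),\qquad0\le1-\bar B_i\le B_L+O(\eta^{12}). \tag{16}$$

Considering the cases $z_j\le k$ and $z_j>k$ shows that

$$B_j\le k\sigma_j\alpha_j+b(k). \tag{17}$$

Summing over the light examples gives $B_L\le\frac12\eta\alpha_L+\eta^4$.

*Step 2: the light examples have small weight.* Take the inner product of the first equation in (3) with $w^\circ$. Every term on the right is positive, so $\alpha_L\le4|m||w^\circ|=O(1)$. Hence $B_L=O(\eta)$ and $\bar B_i=1+O(\eta)$.

Now take the inner product with $m^\circ-m$, where $m^\circ=\mathbf o+3\eta\,\mathbf o_2$. Every light example has $a_j\cdot m^\circ\ge\eta$. Also $(m_i^\circ-m_i)/m_i\ge(m_i^\circ-m_i)/m_i^\circ$ for $i\le3$. Therefore

$$|m^\circ-m|^2+\eta\alpha_L-B_L\le\sum_{i\le3}(m_i^\circ-m_i)\Big(m_i^\circ-\frac{\bar B_i}{m_i^\circ}\Big)\le C\eta\,|m^\circ-m| .$$

With the bound on $B_L$ from Step 1, this yields

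$$|m-\mathbf o|=O(\eta),\qquad\alpha_L=O(\eta),\qquad B_L=O(\eta^2).$$

*Step 3: reduction to the plane.* By (16) we now have $\bar B_i=1+O(\eta^2)$, so

$$m_i-\bar B_i/m_i=2(m_i-1)+O(\eta^2)\qquad(i\le3).$$

Also $m_4=\sum_{\rm walls}\alpha_j\gamma_j=O(\eta^2)$. So (3) gives

$$2(m-\mathbf o)=\sum_{\rm light}\alpha_ja_j+O(\eta^2).$$

Projecting on $\mathbf o$ shows that $\mathbf o\cdot m/3=1+O(\eta^2)$.

Put $p=(\mathbf o_1\cdot m,\ \mathbf o_2\cdot m)$. Write $s_j$ for the affine function of a light example, whether wall or floor, and $\nu_j$ for its normal. Then

$$2p=\sum_{\rm light}\alpha_j\nu_j+O(\eta^2),\qquad a_j\cdot m=s_j(p)+O(\eta^3). \tag{18}$$

The second formula also holds for light examples absent from the training set. Since $\gamma_j\ge\eta^2$, (15) and (16) give $\sigma_j=\gamma_j(1+O(\eta^2))$ for walls.

*Step 4: locating the mean.* Let $\alpha_j^*$ be as in (13) for the path walls, equal to $F_u$ for one copy of the floor of $u$, and zero otherwise. Put $s_j^*=s_j(p_u)$. Subtract (13) from (18) and take the inner product with $p-p_u$:

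$$2|p-p_u|^2\le\sum_{\rm light}(\alpha_j-\alpha_j^*)(\mu_j-s_j^*)+C\eta^4+C\eta^2|p-p_u| .$$

We bound the sum in three parts.

- For a floor, $s_j^*\ge0$, $\alpha_j^*s_j^*=0$ and $\mu_j>0$, so its term is at most $\alpha_j\mu_j=B_j$. By (15) and (17), these add up to $O(\eta^4)$.

- A wall off the path is not earlier, because it occurs in the training set. So $s_j^*\ge2k\gamma_j$. Its term is positive only if $\mu_j>s_j^*$. In that case $z_j\ge k$, and the term is at most $b(k)$. These add up to $O(\eta^4)$.

- For a path wall, $\alpha_j=g(\mu_j/\sigma_j)/\sigma_j$. Define $\mu_j^\dagger$ by $\alpha_j^*=g(\mu_j^\dagger/\sigma_j)/\sigma_j$. Since $g$ is decreasing, $(\alpha_j-\alpha_j^*)(\mu_j-\mu_j^\dagger)\le0$. Near $s_j^*/\gamma_j$ we have $(\ln g)'\le-1$, and $\sigma_j/\gamma_j=1+O(\eta^2)$. Hence $\mu_j^\dagger-s_j^*=O(k\gamma_j\eta^2)=O(\eta^3)$. As $\sum_j(\alpha_j+\alpha_j^*)=O(\eta)$, these terms add up to at most $C\eta^4$.

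It follows that $|p-p_u|=O(\eta^2)$. By Lemma 4(b) and (18), every earlier wall has

$$a\cdot m\le-\gamma_k+O(\eta^2).$$

This is negative, because $\gamma_k=\eta^2A^k/k^4$. ∎

### 4.3 RESULTS

We can now prove Theorem 2. Place $Q=\lfloor d/4\rfloor$ copies of the examples in orthogonal blocks of coordinates. Give each wall probability $1/(kn)$ and each leaf floor probability $k/n$. Divide the remaining probability equally among the heavy examples. The distribution is separable, and the EP fixed point is the direct sum of the fixed points of the blocks.

Fix one block. Its expected number of light examples is at most $2k^{2k+1}=o(A^k)$. Each of its heavy examples has expected count at least $1.2\,n/d$, and $n/d\ge\exp(\eta^{-12})$ by the choice of $k$. So the last two conditions for a good training set hold with probability $1-o(1)$.

For the leaf $u=(j_1,\dots,j_k)$, let $\Omega_u$ be the event that the first condition holds. These events are disjoint. With $T=\sum_\ell(j_\ell+1)\le k^3$,

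$$P(\Omega_u)=\frac{n!}{(n-k)!}\,(kn)^{-k}\Big(1-\frac T{kn}\Big)^{n-k}=(1+o(1))\,k^{-k}e^{-T/k},$$

uniformly in $u$. Summing over the leaves gives

$$\sum_uP(\Omega_u)=(1+o(1))\left(\frac{1-e^{-k}}{k(e^{1/k}-1)}\right)^k=e^{-1/2}+o(1).$$

Given $\Omega_u$, the floor of $u$ occurs with probability $1-o(1)$.

Under the normalized weights $e^{-T/k}$, the numbers $j_\ell$ are independent, with mean $(1+o(1))k$ and variance $O(k^2)$. So the leaves with $\sum_\ell j_\ell\ge k^2/2$ carry all but $o(1)$ of this weight.

Hence, with probability at least $\frac12$, the training set in this block is good for a leaf that has at least $k^2/2$ earlier walls. By Lemma 5, EP misclassifies all of them, and their total probability is at least $k/(2n)$. Adding over the blocks,

$$E\,\mathrm{err}(m)\ge\frac{Qk}{4n}\ge c\,\frac dn\,\lambda\Big(\frac nd\Big).\qquad∎$$

In a good training set every weight is tiny, so every cavity mean is on the correct side. The leave-one-out estimate of Opper & Winther (2000) therefore reports no errors on these sets. The errors counted above are invisible to it.

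## 6 SUMMARY

The Bayes point machine trained by EP has worst-case expected error of order $(d/n)\lambda(n/d)$, where $\lambda$ grows like $\log\log/\log\log\log$. The upper bound does not require an accurate posterior approximation. It extends to kernels and slack, with the dimension replaced by a number that EP computes. The lower bound shows that EP misses the optimal rate, though the construction needs sample sizes far beyond practice.

The constants have not been optimized, and nothing here asserts that a particular update schedule converges. A version of (12) that holds with high probability, with an additive $\log(1/\delta)/n$ term, remains open.
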